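# Sharp error growth and a link repair paradox in synchronization of large-scale cooperative networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean square synchronization of scalar nonlinear agents over independent uncertain links can be certified by a condition that does not involve the number $N$ of agents. We ask whether the error that additive noise leaves between two agents is also independent of $N$. It is for linear agents, but not in general for unstable nonlinear ones. We consider cooperative networks, whose link weights are nonnegative and obey an explicit bound at each node. Under the synchronization condition, we prove that the worst pairwise mean square error is $O(N^\theta\log^4N)$. The exponent $\theta\in(0,1)$ is an explicit function of the instability and of the two extreme nonzero Laplacian eigenvalues. For coupling gains below an explicit threshold, the bound is attained up to logarithms. On vertex-transitive Ramanujan graphs, with Gaussian additive noise and a suitable size-dependent nonlinearity, the error is bounded when all links are uncertain and when none is. Yet making a vanishing fraction of the uncertain links reliable raises it to $N^{\theta+o(1)}$.

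---

Large networks of coupled dynamical systems are never synchronized exactly, because noise keeps pushing the agents apart. In a power grid or a network of clocks, one agent that strays far from its neighbours can matter more than the average disagreement. A guarantee for a large network should therefore say how the error of the worst pair depends on the number of agents.

We recall the work closest to this question. Diwadkar and Vaidya [1] gave a scalar sufficient condition for mean square synchronization of nonlinear agents over uncertain links, together with a margin that is independent of the network size. Related conditions for Lur'e systems and for linear agents appear in [2, 3]. The definition in [1] asks for a bound $L\omega^2$ on the error of every pair, where $\omega^2$ is the variance of the additive noise. The proof there yields $L=O(N^2)$, which is easily improved to $O(N)$. Contraction methods [4] and the theory of network coherence [5] bound the error summed or averaged over the agents. Bounds that hold agent by agent are the subject of string stability and scalable input-to-state stability [6, 7]. Loss of stability with size in higher-order consensus is studied in [8]. To our knowledge, the growth of $L$ at a fixed positive margin has not been determined.

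The location of the uncertain links is a second concern of [1]. It enters the synchronization condition through a parameter that can only improve when links are made reliable. It is known that an added line can destroy synchrony [9], and that uncorrelated noise can promote it [10]. The effect found here is different. The nominal graph stays fixed and the synchronization condition holds throughout, while the error changes by a power of $N$.

This paper has two objectives. The first is to find the growth exponent of $L$. We find it exactly for cooperative networks of unstable agents, for all gains up to the optimal gain of [1]. The main tool is an $\ell^p$ inequality for graph Laplacians that uses both $\lambda_2$ and $\lambda_N$. It strengthens the Stroock–Varopoulos bound [11], which uses $\lambda_2$ alone. The second objective is to show that, for cooperative coupling over Ramanujan graphs, the location of uncertainty alone can move the error from a constant to the largest power that the spectrum allows.

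## Results

### Synchronization Error in Networks with Uncertain Links

We use the model of [1],

$$x_{t+1}=(aI-W_t)x_t-\phi(x_t)+v_t,\qquad x_t\in\mathbb R^N. \tag{1}$$

The function $\phi$ acts on each coordinate. It is *admissible*: nondecreasing, with $\phi(0)=0$ and Lipschitz constant at most $2/\delta$. We assume $a>1$ and $0<\delta<\infty$, and write $a_0=a-1/\delta$.

The matrix $W_t$ is the Laplacian of a connected undirected graph with link set $\mathcal E$ and weights $w_e(t)=g(\mu_e+\xi_e(t))$, where $g$ is the coupling gain. The variables $\xi_e(t)$ have mean zero. They are independent across links and times, and identically distributed in time. They vanish outside a set $U$ of uncertain links. Their coefficient of dispersion (CoD), $\operatorname{Var}(\xi_e)/\mu_e$, is at most $\bar\gamma$. Put $w_e=g\mu_e$, $W=E[W_t]$ and $\kappa=g\bar\gamma$, so that $\operatorname{Var}w_e(t)\le\kappa w_e$. The additive noises $v_t^i$ are i.i.d. and independent of the links, with mean zero and variance $\omega^2$. By rescaling $x$ we take $\omega=1$.

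Fix $0<\alpha<\beta$. We assume throughout that the nonzero eigenvalues $g\lambda_2,\dots,g\lambda_N$ of $W$ lie in $[\alpha,\beta]$, and that

$$\rho:=\frac1\delta+\max_{\lambda\in\{\alpha,\beta\}}\sqrt{(a_0-\lambda)^2+2\kappa\lambda}<1. \tag{2}$$

This is the synchronization condition of [1] with the location parameter $\tau$ set to $1$, so it covers every choice of $U$. It implies $a<1+\alpha$.

**Synchronization Error:** We define

$$L:=\sup_{x_0\in\mathbb R\mathbf 1}\ \sup_{t\ge0}\ \max_{i,j}\ E|x_t^i-x_t^j|^2 .$$

The transient term in the definition of [1] vanishes for synchronized initial states. Thus $L$ is the best constant in that definition for such states.

**Cooperative Networks:** The network is *cooperative* if, almost surely, $w_e(t)\ge0$ for every link and $\sum_{e\ni i}w_e(t)\le a_0$ at every node. For example, suppose each link either drops out or carries a fixed weight, the latter with probability at least $p_0$. The diagonal entries of $W$ are at most $\beta$, so the network is cooperative whenever $\beta\le p_0a_0$.

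There are two simple cases in which the size plays no role.

**Bounded Error Result:** *Assume (2). If $\phi$ is linear, or if the weighted graph together with its link laws is vertex-transitive, then $L\le4/(1-\rho^2)$.*

Let $d=(\alpha+\beta)/2$ and $\nu=(\beta-\alpha)/2$. For $1<s<1+\alpha$ define

$$\theta(s)=1-\frac{\operatorname{arcosh}\big((d+1-s)/\nu\big)}{\operatorname{arcosh}(d/\nu)}\in(0,1),\qquad \theta:=\theta(a). \tag{3}$$

We now state the main result.

**Error Growth Result:** *Assume (2) and $a>1$. There are constants $C,c>0$, depending only on $a,\delta,\kappa,\alpha,\beta$, with the following properties.*

*(a) For every cooperative network and every admissible $\phi$,*

$$L\le CN^\theta\log^4N .$$

*(b) Suppose $d<a_0$ and the additive noise is Gaussian. There are arbitrarily large cooperative networks, with deterministic links and nonzero spectrum in $[\alpha,\beta]$, in which two adjacent agents satisfy*

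$$\liminf_{t\to\infty}E|x_t^i-x_t^j|^2\ge cN^\theta/\log^6N$$

*from every synchronized initial state. The nonlinearity is $\phi(x)=\eta(x-\sin x)$, with $\eta$ of order $\log^{-2}N$.*

All proofs are given in the Methods section. We first discuss how the parameters enter.

**Impact of Internal Dynamics:** The exponent increases from $0$ at $a=1$ to $1$ at $a=1+\alpha$. It does not involve $\delta$. A perturbation of size $\log^{-2}N$ already separates the agents in (b) from linear agents, whose error is bounded.

**Role of Laplacian Eigenvalues and Gain:** The margin of [1] is decided by one of the two extreme eigenvalues, whereas $\theta$ always depends on both. With $\alpha=g\lambda_2$ and $\beta=g\lambda_N$, the hypothesis $d<a_0$ reads $g<2a_0/(\lambda_2+\lambda_N)$. When uncertain links are present, this includes every gain up to the optimal gain of [1].

**Role of the Link Statistics:** For cooperative networks, the CoD does not enter the exponent. The following bound covers all link laws, including Gaussian ones, at a cost of order $\kappa$ in the exponent.

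**General Link Result:** *Assume (2) and $a>1$. Suppose that $W_{ii}\le a_0$ for all $i$ and that $a':=a+4\kappa a_0<1+\alpha$. Then $L\le CN^{\theta(a')}\log^4N$ for every admissible $\phi$.*

### Link Repair in Ramanujan Networks

We now take $\mu_e=1$ and Gaussian additive noise. We fix the gain, and we fix one link law with variance $\bar\gamma>0$. We write $L(U)$ for the error when the links in $U$ follow this law and the others are reliable. A network that is cooperative for $U=\mathcal E$ is cooperative for every $U$.

A $k$-regular graph is *Ramanujan* if all adjacency eigenvalues other than the largest have modulus at most $2\sqrt{k-1}$. A sequence of graphs is *nearly Ramanujan* if this holds up to $o(1)$. Random regular graphs are nearly Ramanujan with high probability [12]. Arbitrarily large vertex-transitive Ramanujan graphs exist when $k-1$ is a prime congruent to $1$ modulo $4$ [13].

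**Link Repair Result:** *Fix $k\ge3$ and $a>1$, and assume (2) with $\alpha,\beta=g(k\mp2\sqrt{k-1})$. Take a nearly Ramanujan sequence of $k$-regular graphs that are cooperative for $U=\mathcal E$. There are sets $F$ of $o(N)$ links and admissible functions $\phi$, depending on $N$, such that, uniformly over $U\subseteq\mathcal E$,*

$$\max\{L(U\cup F),\,L(U\setminus F)\}=N^{\theta+o(1)} .$$

*In particular, on vertex-transitive Ramanujan graphs,*

$$L(\emptyset),\ L(\mathcal E)\le\frac4{1-\rho^2},\qquad L(F),\ L(\mathcal E\setminus F)=N^{\theta+o(1)} .$$

*The lower bounds remain valid with $\limsup_{t\to\infty}$ in place of $\sup_t$.*

Repairing the links of $F$ thus turns a bounded error into the largest power that any cooperative network with this spectrum can have.

The set $F$ consists of the links that touch a ball. Repairing them lowers the variance of the agents in the ball. The nonlinearity turns this difference of variances into a difference of means, as in the classical theory of dither [14]. Since $a>1$, a bias shared by the whole ball is amplified at its centre until the influence of the rest of the network arrives.

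As an example, take $k=14$, $a=1.3$, $\delta=8$ and $g=0.06$. Let an uncertain link drop out with probability $0.1$ and have $\mu_e+\xi_e=10/9$ otherwise. The network is cooperative, and the margin of [1] is about $0.97$. On the graphs of [13], $L(\mathcal E)<21$ at every size, while $L(\mathcal E\setminus F)$ grows with exponent $\theta\approx0.46$.

### A Limitation for Sparse Networks

No choice of a sparse cooperative topology removes the effect.

**Sparse Network Result:** *Keep unit mean weights, Gaussian additive noise, and a fixed gain and link law. Assume (2) and $a>1$. Take any sufficiently large graph of maximum degree at most $k$ that is cooperative for $U=\mathcal E$. There are a set $F$ and an admissible $\phi$ such that, for every $U$,*

$$\max\{L(U\cup F),\,L(U\setminus F)\}\ge cN^{2\log a/\log k}/\log^2N .$$

## Discussion

A size-independent margin controls the average error of a network, but not the error of its worst pair. For cooperative networks of unstable agents with $d<a_0$, the worst case grows with the exponent (3). The exponent is computed from the same two eigenvalues as the margin, so it can be reported alongside it. The Link Repair Result shows that the uniformity of the uncertainty can matter more than its amount.

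The results have limits. They are asymptotic, and the logarithms are not optimized. The nonlinearities in the lower bounds depend on $N$, and their synchronous motion is unbounded, as it is for linear agents with $a>1$. The large error is proved at all large times in the Error Growth Result, but only along a sequence of times in the last two results. We have not determined the exact exponent for networks that are not cooperative.

## Methods

The constants $C,c>0$ depend only on the fixed parameters. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm and its operator norm, and $\|X\|_{L^2}=(E|X|^2)^{1/2}$. Absolute values, powers and inequalities of vectors are entrywise.

Let $\bar x$ be the average of the entries of $x$. Put $\Pi x=x-\bar x\mathbf 1$, $z_t=\Pi x_t$ and $\Xi_t=W_t-W$. For $e=\{i,j\}$ let $\nabla_e=\mathbf e_i-\mathbf e_j$. The quantity $\max_{i,j}\|x_t^i-x_t^j\|_{L^2}$ lies between $\max_i\|z_t^i\|_{L^2}$ and twice that number. Finally, let

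$$\ell_0=\operatorname{arcosh}(d/\nu),\qquad q=e^{2\ell_0}.$$

**Proof of the Bounded Error Result:** We first recover the contraction estimate of [1]. Independence of the links gives $E[\Xi_t^2]=2\sum_e\operatorname{Var}(w_e(t))\nabla_e\nabla_e^\top\preceq2\kappa W$. Let $D$ be diagonal with $\|D-a_0I\|\le1/\delta$. The function $(a_0-\lambda)^2+2\kappa\lambda$ is convex, so (2) and the triangle inequality give

$$E\|\Pi(D-W_t)z\|^2\le\rho^2\|z\|^2\qquad(z\perp\mathbf 1). \tag{4}$$

Using the difference quotients of $\phi$ between $x_t^i$ and $\bar x_t$, we can write

$$z_{t+1}=\Pi(D_t-W_t)z_t+\Pi v_t,$$

where $D_t$ is such a matrix and is determined by $x_t$. Since $z_0=0$, it follows that

$$E\|z_t\|^2\le N/(1-\rho^2). \tag{5}$$

In the vertex-transitive case all $z_t^i$ have the same law, and the claim follows.

In the linear case $D_t$ is a constant multiple of $I$. Then $x_t^i-x_t^j$ is a sum of orthogonal terms $\psi_r^\top v_{t-1-r}$. Here $\psi_r$ is obtained from $\mathbf e_i-\mathbf e_j$ by applying $r$ independent matrices $D-W_s$. By (4), $E\|\psi_r\|^2\le2\rho^{2r}$, and we sum over $r$. ∎

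Moving the average of $D_tz_t$ into the forcing and using (5), we also have

$$z_{t+1}=(D_t-W_t)z_t+f_t,\qquad \max_i\|f_t^i\|_{L^2}\le C. \tag{6}$$

The next inequality is the source of the exponent. Gouëzel, Mathéus and Maucourant [15] compared functions of the ratios across edges to obtain an entropy bound that is sharp on trees. We also work with these ratios, and we bring in $\beta$ through a complex test vector.

**Two-Eigenvalue Inequality:** *Let $W$ be a Laplacian with nonnegative weights whose spectrum on $\mathbf 1^\perp$ lies in $[\alpha,\beta]$. For $p>2$, $\sigma=1-2/p$ and $h\ge0$,*

$$\sum_ih_i^{p-1}(Wh)_i\ \ge\ (d-\nu\cosh\sigma\ell_0)\sum_ih_i^p-C\,\bar h\sum_ih_i^{p-1}, \tag{7}$$

*where $C$ depends only on $\alpha,\beta$.*

*Proof.* Put $P=\sigma\sinh(\sigma\ell_0)/\sinh\ell_0\in(0,\sigma^2)$ and

$$H(\ell)=\cosh\sigma\ell-1-P(\cosh\ell-1).$$

The ratio $\sinh(\sigma\ell)/\sinh\ell$ decreases for $\ell>0$. Hence $H'>0$ on $(0,\ell_0)$ and $H'(\ell_0)=0$. In particular, $Q:=H(\ell_0)/2>0$.

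As a function of $y=(\ell/\ell_0)^2$,

$$2Q-H(\ell)=2Q+\sum_{j\ge1}\frac{(P-\sigma^{2j})\ell_0^{2j}}{(2j)!}\,y^j$$

is entire and has a double zero at $y=1$. Its coefficients are first positive, then negative, then nonnegative.

Division by $1-y$ replaces the coefficients by their partial sums. These start positive, decrease, and then increase to $0$. They are therefore first positive and then nonpositive. After a second division, the coefficients increase and then decrease to $0$, so all are nonnegative. The constant term is still $2Q$. Hence $2Q-H(\ell)\ge2Q(1-y)^2$.

The identity

$$\frac{\cos(\pi x/2)}{1-x^2}=\int_0^{\pi/2}\cos t\,\cos xt\,dt$$

shows that $|\cos(\pi x/2)|\le|1-x^2|$ for all real $x$. Therefore $H(\ell)\le Q(1-\cos(\pi\ell/\ell_0))$, which rearranges to

$$\cosh\ell-\cosh\sigma\ell\ \ge\ (1-P+Q)(\cosh\ell-1)-Q\big(\cosh\ell-\cos(\pi\ell/\ell_0)\big). \tag{8}$$

Equality holds at $\ell=\ell_0$.

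By continuity we may assume $h>0$. Let $u=h^{p/2}$ and $\hat u=u^{1+\mathrm i\pi/\ell_0}$. For $e=\{i,j\}$, apply (8) with $\ell=\log(u_i/u_j)$, multiply by $2w_eu_iu_j$, and sum over links. This gives

$$\begin{aligned}\sum_ih_i^{p-1}(Wh)_i&\ge(1-P+Q)\,u^\top Wu-Q\,\hat u^*W\hat u\\&\ge(1-P+Q)\alpha\,(\|u\|^2-N\bar u^2)-Q\beta\|u\|^2 .\end{aligned}$$

We have $\alpha=\nu(\cosh\ell_0-1)$ and $\beta=\nu(\cosh\ell_0+1)$. The equality case of (8) thus gives $(1-P+Q)\alpha-Q\beta=d-\nu\cosh\sigma\ell_0$. Finally, $Q\le\cosh\ell_0$, and $N\bar u^2\le\bar h\sum_ih_i^{p-1}$ by the Cauchy–Schwarz inequality. ∎

**Maximum Estimate:** *Let $1<s<1+\alpha$. Suppose that $h\ge0$ satisfies, for all $p>2$,*

$$\sum_ih_i^{p-1}(Wh)_i\le(s-1)\sum_ih_i^p+K\sum_ih_i^{p-1}. \tag{9}$$

*Then $\|h\|_\infty\le C(K+\bar h)N^{\theta(s)/2}\log N$, with $C$ locally uniform in $s$.*

*Proof.* By (3), $d-\nu\cosh((1-\theta(s))\ell_0)=s-1$. Choose $p$ so that

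$$\sigma=(1-\theta(s))\Big(1-\frac1{2\log N}\Big).$$

Then $d-\nu\cosh\sigma\ell_0\ge s-1+c/\log N$ and $2/p=\theta(s)+O(1/\log N)$. Inequalities (7) and (9), with Hölder's inequality, give

$$\Big(\frac1N\sum_ih_i^p\Big)^{1/p}\le C(K+\bar h)\log N .$$

Multiplying by $N^{1/p}$ proves the claim. ∎

**Proof of the Error Growth Result, Part (a):** Put $B_t=aI-W_t$ and $B=aI-W$. In a cooperative network $|D_t-W_t|\le B_t$ entrywise. So (6) gives

$$|z_{t+1}|\le B_t|z_t|+|f_t| .$$

This comparison system is unstable along $\mathbf 1$. We stabilize it by removing the nodes whose error is already small.

Choose a constant $K_0$ with

$$\rho_1^2:=\rho^2+\frac{a^2}{K_0^2(1-\rho^2)}<1.$$

Let $\Lambda_t$ be the coordinate projection onto the deterministic set $\{i:\|z_t^i\|_{L^2}>K_0\}$. By (5), this set has at most $N/(K_0^2(1-\rho^2))$ elements. Hence a vector $u$ supported on any one of these sets satisfies

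$$E\|B_tu\|^2\le\rho^2\|\Pi u\|^2+a^2N\bar u^2\le\rho_1^2\|u\|^2 .$$

Define $\Psi_{t,s}=\Lambda_tB_{t-1}\Lambda_{t-1}\cdots B_s\Lambda_s$, with $\Psi_{s,s}=\Lambda_s$. For every fixed $u$ we obtain

$$E\|\Psi_{t,s}u\|^2,\quad E\|\Psi_{t,s}^\top u\|^2\ \le\ \rho_1^{2(t-s)}\|u\|^2. \tag{10}$$

Let $\hat f_t=B_t(I-\Lambda_t)|z_t|+|f_t|$. The matrix $B_t$ is nonnegative, has row sums $a$, and is independent of $z_t$. Thus $\|\hat f_t^i\|_{L^2}\le C$. Iteration gives

$$\Lambda_t|z_t|\le\sum_{s=1}^t\Psi_{t,s}\hat f_{s-1}.$$

The matrix $\Psi_{t,s}$ is nonnegative and independent of $\hat f_{s-1}$. Conditioning on it and using Minkowski's inequality yields

$$\|z_t^i\|_{L^2}\le K_0+C\sum_{s=1}^t\|(\Psi_{t,s}\mathbf 1)_i\|_{L^2}. \tag{11}$$

Fix $s$, and put $m_t=E[\Psi_{t,s}\mathbf 1]$ and $h=\sum_{t\ge s}m_t$. By (10), $\bar h\le C$. Since $m_s\le\mathbf 1$ and $m_{t+1}\le Bm_t$, we have $Wh\le(a-1)h+\mathbf 1$. The Maximum Estimate gives

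$$\|m_t\|_\infty\le\|h\|_\infty\le CN^{\theta/2}\log N .$$

For the fluctuations we use the telescoping identity

$$\Psi_{t,s}\mathbf 1-m_t=-\sum_{r=s}^{t-1}\Psi_{t,r+1}\Xi_rm_r .$$

The terms are orthogonal in $L^2$, because $\Xi_r$ is centred and independent of all later links. With $\psi=\Psi_{t,r+1}^\top\mathbf e_i$, we have

$$E(\psi^\top\Xi_rm_r)^2\le\kappa\sum_ew_e\,E(\nabla_e^\top\psi)^2(\nabla_e^\top m_r)^2\le\kappa\beta\|h\|_\infty^2\,\rho_1^{2(t-r-1)} .$$

Each term of (11) is therefore at most $CN^{\theta/2}\log N$. By (10) it is also at most $\rho_1^{t-s}\sqrt N$. We use the first bound for $t-s\le C\log N$ and the second for the other terms. This gives $\|z_t^i\|_{L^2}\le CN^{\theta/2}\log^2N$. ∎

**Proof of the General Link Result:** By (5) we may assume that $N$ is large. Let $h_t$ be the vector with entries $\|z_t^i\|_{L^2}$, and put $Y_i(h)=\kappa\sum_jw_{ij}(h_i+h_j)^2$. We still have $|D_t-W|\le B$ entrywise. So (6) gives

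$$(h_{t+1})_i\le\sqrt{(Bh_t)_i^2+Y_i(h_t)}+C .$$

Fix $t$, and let $r=1-1/\log N$ and $h=\max_{s\le t}r^{t-s}h_s$. By (5), $\bar h\le C\log N$. The square root above is monotone and homogeneous in $h_t$, so

$$rh_i\le\sqrt{(Bh)_i^2+Y_i(h)}+C.$$

For $y>0$ and $X,Y\ge0$, the inequality $y\le\sqrt{X^2+Y}+C$ implies $y\le X+Y/y+2C$. Indeed, if $y>X+2C$, then $Y\ge(y-C)^2-X^2\ge y(y-2C-X)$. We apply this with $y=rh_i$, multiply by $h_i^{p-1}$, and sum. We also use

$$\sum_ih_i^{p-2}Y_i(h)=\kappa\sum_{e=\{i,j\}}w_e(h_i+h_j)^2(h_i^{p-2}+h_j^{p-2})\le4\kappa a_0\sum_ih_i^p .$$

This proves (9) with $K=C$ and $s=1+a-r+4\kappa a_0/r=a'+O(1/\log N)$. The Maximum Estimate finishes the proof. ∎

In the remaining proofs the additive noise is Gaussian. For small $\eta>0$ we put $\tilde a=a-\eta$ and $A=\tilde aI-W$, and we compare $z_t$ with solutions of the linear system

$$\zeta_{t+1}=(\tilde aI-W_t)\zeta_t+\Pi v_t. \tag{12}$$

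**Proof of the Error Growth Result, Part (b):** Let $n$ be large, $\eta=n^{-2}$ and $y=q^{\theta/2}$, so that $1<y<\sqrt q$. The dynamics are $x_{t+1}=Ax_t+\eta\sin x_t+v_t$.

*Step 1: the network.* Take layers $V_0,\dots,V_n$ of sizes $m_0=n$ and $m_{k+1}=\lceil qm_k\rceil$. Then $m_k\asymp nq^k$ and $N\asymp nq^n$. Join every node of $V_k$ to every node of $V_{k+1}$ with weight $d/(m_k+m_{k+1})$. Put $b_k=m_{k+1}/(m_k+m_{k+1})$, so that

$$0\le b_k-\frac q{1+q}\le\frac C{m_k}.$$

Fix $d_*$ with $\max\{\alpha,d/2\}<d_*<d$. Join all pairs in $V_n$ with the positive weight $(d_*-d(1-b_{n-1}))/m_n$. All weighted degrees are at most $d+O(1/n)<a_0$, so the network is cooperative.

The vectors of sum zero supported on $V_k$ are eigenvectors of $W$. Their eigenvalues are

$$d_0=db_0,\qquad d_k=d(1-b_{k-1}+b_k)\quad(0<k<n),\qquad d_n=d_* .$$

Since $\nu=2d\sqrt q/(1+q)$, these lie in $[\alpha,\beta]$.

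Now consider vectors that are constant on layers, and let $Y_k$ be the value on $V_k$ minus the value on $V_{k+1}$. On $(Y_0,\dots,Y_{n-1})$, the matrix $W$ acts as $dI-T$. The nonzero entries of $T$ are $T_{k,k+1}=db_{k+1}$ and $T_{k+1,k}=d(1-b_k)$.

We have $T=S^{-1}JS$, where $S$ is diagonal with $S_{kk}\asymp q^{k/2}$. The matrix $J$ is symmetric and tridiagonal, with zero diagonal and

$$J_{k,k+1}=d\sqrt{(1-b_k)b_{k+1}}=\nu/2+O(1/n).$$

The inequality of arithmetic and geometric means gives

$$|u^\top Ju|\le d\sum_k\big(\sqrt q\,(1-b_k)+b_k/\sqrt q\big)u_k^2\le\nu\|u\|^2 .$$

Hence the whole nonzero spectrum of $W$ lies in $[\alpha,\beta]$.

*Step 2: linear amplification.* On layer differences, $A$ acts as the nonnegative matrix $M=(\tilde a-d)I+T$. Let

$$G=\sum_{j\ge0}M^j=S^{-1}\big((d+1-\tilde a)I-J\big)^{-1}S .$$

The entries of the middle factor increase with those of $J$. Up to constants, they therefore lie between the entries of two matrices $(2\cosh\vartheta\,I-J_0)^{-1}$. Here $J_0$ is the adjacency matrix of a path and $\vartheta=(1-\theta)\ell_0+O(1/n)$. For $k\le l$, the $(k,l)$ entry of such an inverse is

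$$\frac{\sinh((k+1)\vartheta)\,\sinh((n-l)\vartheta)}{\sinh\vartheta\,\sinh((n+1)\vartheta)}\asymp e^{-(l-k)\vartheta}.$$

Consequently

$$G_{kl}\le Cy^{l-k}\ \text{ for all }k,l,\qquad G_{0,n-1}\ge cy^n. \tag{13}$$

Put $K_j=(M^j)_{0,n-1}$, so that $0\le K_j\le Cq^{n/2}\rho^j$. Choose an integer $C_1$, independent of $n$, with $\sum_{j>C_1n}K_j\le1$.

*Step 3: the bias.* Write $z_t=\zeta_t+u_t$, where $\zeta_0=u_0=0$ and $u_{t+1}=Au_t+\eta\Pi\sin x_t$. Within a layer, $u_t$ deviates from its layer average by at most $2\eta/(1-\rho)$. By (13), its $k$th layer difference is $O(\eta y^{n-k})$. Since $\bar u_t=0$ and $y<q$, its average over $V_n$ is $O(\eta)$. Hence

$$|u_t^i|\le C\eta y^{n-k}\qquad(i\in V_k).$$

The vector $\zeta_t$ is Gaussian, and its covariance tends to $(I-A^2)^{-1}\Pi$. The diagonal entry of this matrix at $i\in V_k$ is $(1-(\tilde a-d_k)^2)^{-1}+O(1/m_k)$. By the Gaussian Poincaré inequality, the average of $e^{\mathrm i\zeta_t}$ over $V_k$ has variance $O(1/m_k)$.

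Put

$$\chi(\lambda)=\exp\Big(-\frac1{2(1-(\tilde a-\lambda)^2)}\Big),$$

and let $\chi_k=\chi(d)$ for $k<n$ and $\chi_n=\chi(d_*)$. We have $d_k=d+O(q^{-k})$ for $k<n$. So, for all large $t$,

$$\frac1{m_k}\sum_{i\in V_k}\sin x_t^i=\chi_k\sin\bar x_t+O(\eta y^{n-k}+q^{-k/2})\quad\text{in }L^2 .$$

Let $Y_0(t)$ be the difference of the averages of $x_t$ over $V_0$ and $V_1$. The contribution of $\zeta_t$ to it is $O(1)$. Using (13) to sum the errors, we obtain for all large $t$

$$Y_0(t)=\eta\big(\chi(d)-\chi(d_*)\big)\sum_{j\le C_1n}K_j\sin\bar x_{t-1-j}+O(n\eta^2y^n+1)\quad\text{in }L^2. \tag{14}$$

Here $\chi(d)-\chi(d_*)\ge c$, because $d_*<d<\tilde a$.

*Step 4: the phases do not cancel.* Let $t_1=t-C_2n$, where $C_2>C_1$ is a large integer. Condition on all the noise except $\upsilon=\bar v_{t_1-1}$. This variable is Gaussian with variance $1/N$ and is independent of $\Pi v_{t_1-1}$.

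We have $\partial_\upsilon x_{t_1}=\mathbf 1$. The Jacobian of each later step is nonnegative, with row sums in $[a-2\eta,a]$. Differentiating the recursion once and twice gives, for $0\le r\le C_2n$,

$$\partial_\upsilon x_{t_1+r}^i=a^r(1+O(1/n)),\qquad |\partial_\upsilon^2x_{t_1+r}^i|\le C\eta a^{2r}.$$

Let $s\le s'$ be two of the times in the sum (14). Take $\Theta=\bar x_{s'}+\bar x_s$, or take $\Theta=\bar x_{s'}-\bar x_s$ with $s<s'$. In both cases $\Theta'\ge ca^{s'-t_1}$ and $|\Theta''|\le C\eta(\Theta')^2$. One integration by parts against the density of $\upsilon$ gives

$$|Ee^{\mathrm i\Theta}|\le C\eta+C\sqrt N\,a^{-(s'-t_1)}\le C\eta,$$

once $C_2$ is large enough. Hence $E[\sin\bar x_s\sin\bar x_{s'}]=\frac12\mathbf 1_{s=s'}+O(\eta)$.

The sum in (14) therefore has second moment at least

$$\frac12\sum_{j\le C_1n}K_j^2-C\eta\Big(\sum_{j\le C_1n}K_j\Big)^2\ \ge\ \frac{cy^{2n}}n .$$

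The main term of (14) has $L^2$ norm at least $cn^{-5/2}y^n$, while the error is $O(n^{-3}y^n)$. Thus $E[Y_0(t)^2]\ge cq^{n\theta}/n^5\ge cN^\theta/\log^6N$. Finally, $Y_0(t)$ is the average of the differences $x_t^i-x_t^j$ over $i\in V_0$ and $j\in V_1$. By symmetry these all have the same law, so each obeys the same lower bound. ∎

For the last two results we need a way to turn differences of variance into a bias on an arbitrary network.

**Rectification Estimate:** *Let $0<\eta\le1/\delta$, $\tilde a>1$ and $R\ge1$. There is an admissible $\phi$, depending only on $a,\eta,R$, with the following property. For every network satisfying (2), there is a synchronized initial state with*

$$\limsup_{t\to\infty}\ \max_i\|z_t^i\|_{L^2}\ \ge\ \frac{\eta R}3\,\sup_{j\ge0}\|A^j\Pi\chi\|_\infty. \tag{15}$$

*Here $\chi_i=E\cos(\zeta^i/R)$, and $\zeta$ has the stationary law of (12).*

*Proof.* For $m\ge1$, let $I_m$ be the largest subinterval of $[\tilde a^{m^2-1/3},\tilde a^{m^2+1/3}]$ with endpoints in $\pi R\mathbb Z$, if there is one. Put $\varphi(x)=R\sin(x/R)$ on these intervals and $\varphi=0$ elsewhere. Then $\phi(x)=\eta(x-\varphi(x))$ is admissible.

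Label time so that the system starts at a large integer $t_0$, from the state $\tilde a^{t_0}\mathbf 1$. The process $Z_t=\tilde a^{-t}\bar x_t$ starts at $1$. Its increment at time $t$ has $L^2$ norm at most $(\eta R+1)\tilde a^{-t}$. For $t_0$ large enough, the event $\tilde a^{-1/4}<Z_t<\tilde a^{1/4}$ therefore has probability at least $3/4$ for each $t$.

Fix the network and $j$, put $T=m^2$, and let $m\to\infty$. Let $\Omega_m$ be the event above at time $T-m$. By (5) and the bound on the increments,

$$\max_{T-m\le t\le T+j}\|\tilde a^{-t}x_t-Z_{T-m}\mathbf 1\|\to0\quad\text{in probability}.$$

So on $\Omega_m$, outside an event of probability $o(1)$, we have $\varphi(x_T)=R\sin(x_T/R)$, and $\varphi(x_t)=0$ at all other times of this window.

Start (12) from $0$ at time $T-m$, and define

$$\Theta=\tilde a^m\bar x_{T-m}+\sum_{s=T-m}^{T-1}\tilde a^{T-1-s}\bar v_s,\qquad \Phi=(\tilde aI-W_{T+j})\cdots(\tilde aI-W_{T+1}).$$

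By (4), the linear contribution of $z_{T-m}$ tends to zero. Hence, on $\Omega_m$,

$$z_{T+1+j}=\zeta_{T+1+j}+\eta R\,\Phi\,\Pi\sin\big((\Theta\mathbf 1+\zeta_T)/R\big)+o(1)$$

in probability. All terms are bounded in $L^2$, so this also holds in $L^1$.

For Gaussian noise, $\bar v_s$ is independent of $\Pi v_s$. Thus $(\Omega_m,\Theta)$ is independent of $(\zeta,\Phi)$. Moreover, $\Phi$ is independent of $\zeta_T$, and the law of $\zeta_T$ is symmetric and tends to the stationary law. It follows that

$$E\big[\mathbf 1_{\Omega_m}\sin(\Theta/R)\,z_{T+1+j}\big]=\eta R\,E\big[\mathbf 1_{\Omega_m}\sin^2(\Theta/R)\big]A^j\Pi\chi+o(1).$$

Given $x_{T-m}$, the variable $\Theta$ is Gaussian with variance tending to infinity. So the expectation on the right is $\Pr(\Omega_m)/2+o(1)$, which exceeds $1/3$ for large $m$. ∎

**Variance Contrast:** *Consider a network with unit mean weights that is cooperative for $U=\mathcal E$. Let $\chi^+$ and $\chi^-$ be the vectors $\chi$ for the uncertain sets $U\cup F$ and $U\setminus F$. There are a constant $\epsilon_0>0$ and a vector $\Delta$ such that*

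$$\|2R^2(\chi^--\chi^+)-\Delta\|_\infty\le CR^{-\epsilon_0},\qquad 0\le\Delta\le C,\qquad \sum_i\Delta_i\le C|F|, \tag{16}$$

*and $\Delta_i\ge2g\kappa$ at every endpoint of a link in $F$.*

*Proof.* Given the links, the stationary $\zeta^i$ is centred Gaussian with variance $V_i=\sum_{r\ge0}\|\psi_r\|^2$. Here $\psi_r$ is obtained from $\Pi\mathbf e_i$ by applying $r$ independent matrices $\tilde aI-W_s$. These matrices are symmetric and nonnegative with row sums $\tilde a$, so $\|\psi_r\|\le a^r$.

Choose $\epsilon_0\in(0,1]$ with $a^{\epsilon_0}\rho^2<1$. By (4), $E\|\psi_r\|^{2+\epsilon_0}\le(a^{\epsilon_0}\rho^2)^r$. Minkowski's inequality gives $E[V_i^{1+\epsilon_0/2}]\le C$. We have $\chi_i=Ee^{-V_i/(2R^2)}$, and $|1-e^{-x}-x|\le x^{1+\epsilon_0/2}$ for $x\ge0$. Therefore

$$2R^2(1-\chi_i)=E[V_i]+O(R^{-\epsilon_0}).$$

Let $\Sigma^\pm$ be the two stationary covariances, and let $\Delta$ be the diagonal of $\Sigma^+-\Sigma^-$. The first bound in (16) follows, and so does $\Delta\le C$.

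Let $\mathcal T(X)=E[(\tilde aI-W_t)X(\tilde aI-W_t)]$ for the uncertain set $U\setminus F$. Subtracting the two stationary equations gives

$$\Sigma^+-\Sigma^-=\sum_{r\ge0}\mathcal T^r(\Gamma),\qquad \Gamma=g\kappa\sum_{e\in F}(\nabla_e^\top\Sigma^+\nabla_e)\nabla_e\nabla_e^\top .$$

Every term is positive semidefinite, and $\Sigma^+\succeq\Pi$. This gives both lower bounds on $\Delta$. By (4), the trace of the sum is at most $\operatorname{tr}\Gamma/(1-\rho^2)\le C|F|$. ∎

In the last two proofs $\eta=1/\log N$. The set $F$ consists of the links with an endpoint within distance $m$ of a fixed node $o$.

**Proof of the Sparse Network Result:** We have $|F|\le Ck^m$. Take $m=\lfloor\log_kN\rfloor-C$, with the constant so large that $\bar\Delta\le g\kappa$. Row $o$ of $A^m$ is nonnegative, has sum $\tilde a^m$, and is supported on the ball. Hence $(A^m\Pi\Delta)_o\ge g\kappa\tilde a^m$. Also, $\|A^m\Pi\|_\infty\le2\tilde a^m$.

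For a large constant $R$, (16) shows that one of the two vectors $A^m\Pi\chi^\pm$ has maximum norm at least $c\tilde a^m\ge cN^{\log a/\log k}$. Now apply (15). ∎

**Proof of the Link Repair Result:** Condition (2) persists on slightly larger intervals, and each of these contains the spectrum for large $N$. The upper bound therefore follows from part (a) of the Error Growth Result and the continuity of (3).

For the lower bound we expand in nonbacktracking walks, as in the study of mixing on Ramanujan graphs [16]. Here $q=k-1$. Let $\mathsf A$ be the adjacency matrix, and let $\mathsf N_r$ count the nonbacktracking walks of length $r$. The row sums of $\mathsf N_r$ are constant and lie in $[q^r,2q^r]$. We use the classical identity [17]

$$\sum_{r\ge0}\mathsf N_ru^r=(1-u^2)\big((1+qu^2)I-u\mathsf A\big)^{-1}.$$

For a nontrivial eigenvalue $\lambda$ of $\mathsf A$, both roots of $x^2-\lambda x+q$ have modulus at most $\sqrt q+o(1)$. Hence $\|\mathsf N_r\Pi\|\le2(r+1)(\sqrt q+o(1))^r$.

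Put $y=q^{\theta(\tilde a)/2}$ and $u=y/q$. The number $y$ stays in a compact subinterval of $(1,\sqrt q)$. By (3), $g(u^{-1}+qu)=d+1-\tilde a$. Therefore

$$G:=\sum_{j\ge0}A^j\Pi=\frac u{g(1-u^2)}\sum_{r\ge0}u^r\mathsf N_r\Pi. \tag{17}$$

Let $n=\log_qN$. We bound $\|\mathsf N_r\Pi\|_\infty$ by $4q^r$ for $r\le n$, and by $\sqrt N\|\mathsf N_r\Pi\|$ for $r>n$. This gives $\|G\|_\infty\le N^{o(1)}y^n$.

Fix a small $\epsilon>0$, and take $m=\lfloor(1-\epsilon)n\rfloor$ and $R=N^{\epsilon/\epsilon_0}$. Then $|F|\le Cq^m$. By (16), $\bar\Delta\le Cq^{m-n}$ and $\|\Delta\|\le Cq^{m/2}$. We split the terms $u^r(\mathsf N_r\Pi\Delta)_o$ into three groups.

- The term $r=m$ is at least $cy^m$, since all these walks end in the ball and $\bar\Delta\to0$.
- Every other term with $r\le2n-m$ is at least $-2y^r\bar\Delta$, since $\Delta\ge0$. Their sum is at least $-Cy^m(y^2/q)^{n-m}$.
- By the spectral bound, the terms with $r>2n-m$ have total modulus at most $N^{o(1)}(y/\sqrt q)^{2n-m}q^{m/2}=N^{o(1)}y^m(y^2/q)^{n-m}$.

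The factor $(y^2/q)^{n-m}$ is at most a fixed negative power of $N$. Hence $(G\Delta)_o\ge cy^m$. The error term in (16) contributes at most $N^{-\epsilon+o(1)}y^n=o(y^m)$. So one of the vectors $G\chi^\pm$ has maximum norm at least $cy^m/R^2$.

We have $\|A^j\Pi\chi^\pm\|_\infty\le\rho^j\sqrt N$. The indices $j>C\log N$ in (17) therefore contribute at most $1$ to $\|G\chi^\pm\|_\infty$. For small $\epsilon$, some $j$ and one of the two signs must satisfy

$$\|A^j\Pi\chi^\pm\|_\infty\ge\frac{cy^m}{R^2\log N}.$$

By (15),

$$\max\{L(U\cup F),L(U\setminus F)\}\ge\frac{c\,y^{2m}}{R^2\log^4N}\ge N^{\theta-C\epsilon}$$

for large $N$. The set $F$, the function $\phi$ and the constants do not depend on $U$. Letting $\epsilon\to0$ slowly gives the exponent $\theta$ and keeps $|F|=o(N)$.

On a vertex-transitive Ramanujan graph, the Bounded Error Result applies to $U=\emptyset$ and to $U=\mathcal E$. For these two choices, the maximum must therefore be attained by $L(F)$ and by $L(\mathcal E\setminus F)$, respectively. ∎

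## References

1. Diwadkar, A. & Vaidya, U. Limitations and tradeoffs in synchronization of large-scale networks with uncertain links. *Sci. Rep.* **6**, 21157 (2016); arXiv:1409.3249.
2. Diwadkar, A. & Vaidya, U. Mean square synchronization in large scale nonlinear networks with uncertain links. arXiv:1409.3254 (2014).
3. Li, Z. & Chen, J. Robust consensus for multi-agent systems communicating over stochastic uncertain networks. arXiv:1703.09877 (2017).
4. Tabareau, N., Slotine, J.-J. & Pham, Q.-C. How synchronization protects from noise. *PLoS Comput. Biol.* **6**, e1000637 (2010).
5. Bamieh, B., Jovanović, M. R., Mitra, P. & Patterson, S. Coherence in large-scale networks: dimension-dependent limitations of local feedback. *IEEE Trans. Autom. Control* **57**, 2235–2249 (2012).
6. Swaroop, D. & Hedrick, J. K. String stability of interconnected systems. *IEEE Trans. Autom. Control* **41**, 349–357 (1996).
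7. Besselink, B. & Knorn, S. Scalable input-to-state stability for performance analysis of large-scale networks. *IEEE Control Syst. Lett.* **2**, 507–512 (2018).
8. Tegling, E., Bamieh, B. & Sandberg, H. Scale fragilities in localized consensus dynamics. *Automatica* **153**, 111046 (2023).
9. Witthaut, D. & Timme, M. Braess's paradox in oscillator networks, desynchronization and power outage. *New J. Phys.* **14**, 083036 (2012).
10. Nicolaou, Z. G., Sebek, M., Kiss, I. Z. & Motter, A. E. Coherent dynamics enhanced by uncorrelated noise. *Phys. Rev. Lett.* **125**, 094101 (2020).
11. Varopoulos, N. Th. Hardy–Littlewood theory for semigroups. *J. Funct. Anal.* **63**, 240–260 (1985).
12. Friedman, J. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* **195**, no. 910 (2008).
13. Lubotzky, A., Phillips, R. & Sarnak, P. Ramanujan graphs. *Combinatorica* **8**, 261–277 (1988).
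14. Zames, G. & Shneydor, N. A. Dither in nonlinear systems. *IEEE Trans. Autom. Control* **21**, 660–667 (1976).
15. Gouëzel, S., Mathéus, F. & Maucourant, F. Sharp lower bounds for the asymptotic entropy of symmetric random walks. *Groups Geom. Dyn.* **9**, 711–735 (2015).
16. Lubetzky, E. & Peres, Y. Cutoff on all Ramanujan graphs. *Geom. Funct. Anal.* **26**, 1190–1216 (2016).
17. Davidoff, G., Sarnak, P. & Valette, A. *Elementary Number Theory, Group Theory, and Ramanujan Graphs*, §1.4. Cambridge University Press (2003).
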